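# How Much Dependence Is Needed to Declare a Signal Study-Specific? Critical Levels for Multi-Sequence Signal Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal classification assigns each feature measured in several studies to the set of studies in which it is a signal. Recent procedures do so under a Cartesian hidden Markov model (HMM). A study-specific discovery asserts that an effect is absent, and this paper asks whether that assertion is supported by the clustering of signals or only by the Markov assumption. We keep the usual observation model, with conditionally independent statistics and one known null and one unknown alternative density per study. Set-specific error control is required for every stationary ergodic sequence of states. Each class then has a critical level. Below it, every valid procedure assigns a vanishing fraction of the features to the class; above it, a positive fraction is attainable. We compute this level exactly in two families, for likelihood ratios that range from zero to infinity, as with normal shifts. For any two-study HMM with positive transition probabilities, it is determined by twelve explicit inequalities, and the least favorable model is a six-state HMM. For any number of studies with summable, attractive pairwise interactions, it is the probability of an isolated vertex in an explicit random graph. In both cases it does not depend on the signal strength. A data-driven procedure, of theoretical rather than computational interest, attains the threshold.

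**Keywords:** Hidden Markov model; Integrative analysis; Inverse thinning; Partial identification; Signal classification under dependence.

## 1 Introduction

Genomic features are routinely tested in several studies at once, and the differences between studies are often of more interest than their agreement. A variant that affects bipolar disorder but not schizophrenia may help to separate the two diagnoses. A variant that regulates expression in a single tissue points to a mechanism in that tissue. Both findings assert that an effect is present in some studies and absent from the others.

Let $X_{ij}$ be the statistic for feature $j=1,\dots,m$ in study $i=1,\dots,J$, and let $\theta_{ij}\in\{0,1\}$ indicate whether it is a signal. The class of feature $j$ is the set $\theta_j=\{i:\theta_{ij}=1\}$. Table 1 lists the classes of interest for two studies.

**Table 1:** The non-null classes when $J=2$.

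| Class | $(\theta_{1j},\theta_{2j})$ | Absence asserted |
|---|---|---|
| $\{1\}$ | (1,0) | in study 2 |
| $\{2\}$ | (0,1) | in study 1 |
| $\{1,2\}$ | (1,1) | none |

Xiang, Zhao and Cai (2019) derived optimal classification rules for independent features. Li, Xiang, Chen and Qiu (2024) let the classes follow a Markov chain and obtained optimal rules from a generalization of the local index of significance (LIS) of Sun and Cai (2009). They left more general dependence open, noting that consistent parameter estimates might not be available.

Within the HMM family, the alternative densities are identifiable when the transition matrix has full rank (Alexandrovich et al., 2016). Nonparametric procedures are accordingly available for one sequence (Abraham et al., 2022) and for replicability analysis (Lyu et al., 2024). Zhao and Sun (2023) retain validity under a wrong working HMM when rejecting null hypotheses in one sequence. These results do not say whether an assertion of absence survives without the Markov assumption.

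The difficulty is that some apparent nulls may be signals whose statistics look like noise. In ordinary testing, counting them as nulls is conservative (Genovese and Wasserman, 2004; see Liu and Lin, 2026, for several studies). For a study-specific class, the same convention understates the error. The Markov assumption removes the ambiguity by an exact algebraic restriction on the states. Clustering limits it for a more tangible reason: if many signals looked like noise, runs of signals would show many holes. This paper determines how far that second reason goes.

We show that each class has a critical error level for procedures that are valid under all stationary ergodic dependence. The main contributions are two exact formulas for this level, both for likelihood ratios ranging from zero to infinity. Theorem 2 covers every Cartesian HMM with positive transitions and every class that omits one study, and hence both study-specific classes when $J=2$. Theorem 3 covers every class and every $J$ under summable, attractive pairwise interactions. With two studies and normal shifts, independent features with nonnegatively associated states have critical level one, however strong the signals are. In the stationary version of the main simulation design of Li et al. (2024), the critical level is below $4\times10^{-4}$.

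Several of the ideas used have precedents. Gemelos et al. (2006) optimize sliding-window denoisers against all channels compatible with the data. Ignatiadis and Wager (2022) bound posterior quantities over a confidence set of models, and Choi (2026) obtains an error threshold for selection under partially identified label shift. Theorems 1 and 4 adapt this way of reasoning. The critical level of Chi (2007) has a different cause, namely bounded likelihood ratios. Our calculations concern the inversion of independent thinning, which Yannaros (1988) studied for renewal processes. For a single positively correlated two-state chain, the required thinning can be read from Theorem 3.1 of Forsström et al. (2024). To our knowledge, Theorems 2 and 3 are new.

Section 2 formulates the problem. Section 3 gives the oracle bound, the critical levels and the data-driven procedure. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow the discussion.

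## 2 Problem Formulation

### 2.1 Some definitions

Write $[J]=\{1,\dots,J\}$, with $J\ge2$ fixed. A *site* is a pair $x=(i,j)\in[J]\times\mathbb Z$. Features $1,\dots,m$ are observed, and $X$ denotes the whole doubly infinite array. As in Li et al. (2024), given all the states,

$$X_{ij}\ \text{are independent, with densities}\ (1-\theta_{ij})f_{i0}+\theta_{ij}f_{i1}. \tag{1}$$

The null densities $f_{i0}$ are known and positive on $\mathbb R$. The alternative densities $f_{i1}$ are unknown and unrestricted. We write $F_{i0},F_{i1}$ for both the corresponding measures and their distribution functions.

Let $L_i=f_{i1}/f_{i0}$ and $\ell_i=\operatorname{ess\,inf}L_i$. The likelihood ratios have *full range* if $\ell_i=0$ and $\operatorname{ess\,sup}L_i=\infty$ for every $i$. This holds for $N(\mu_i,1)$ against $N(0,1)$ whenever $\mu_i\ne0$.

A *model* is $M=(\nu,f_{11},\dots,f_{J1})$, where $\nu$ is a stationary law for $(\theta_j)_{j\in\mathbb Z}$. It is *regular* if $\nu$ is ergodic and, for every $i$, $P(\theta_{i0}=1)>0$ and $f_{i1}\ne f_{i0}$. For a vector $s$ indexed by studies, put $s^U=\prod_{i\in U}s_i$, and put $s_x=s_i$ when $x=(i,j)$.

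### 2.2 Signal classification without the Markov assumption

A procedure $\delta$ assigns a class $\delta_j\subseteq[J]$ to each feature, with $\emptyset$ meaning no discovery. For nonempty $S$, let $R_S$ be the number of features assigned to $S$, and let $V_S$ be the number of those assignments that are wrong. The set-specific marginal false discovery rate (mFDR) is $EV_S/ER_S$. Given levels $\alpha_S\in(0,1)$, we call $\delta$ *valid* if

$$\limsup_{m\to\infty}m^{-1}E(V_S-\alpha_SR_S)\le0\quad\text{for every }S\ne\emptyset\text{ and every regular model}. \tag{2}$$

In particular, $\delta$ is valid if these mFDRs are at most $\alpha_S+o(1)$ under every regular model.

To measure power, let $g_S(X)\in[0,1]$ be the gain from assigning feature $0$ to $S$, with $g_\emptyset=0$. Let $g_{S,j}$ be the same function of the array recentered at $j$, and put

$$G(\delta)=E\sum_{j=1}^m g_{\delta_j,j}.$$

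The choice $g_S=P(\theta_0=S\mid X)$ gives the expected number of true positives, which is the criterion of Li et al. (2024). The choice $g_T=I(T=S)$ gives $ER_S$.

## 3 Proposed Statistical Methodology

### 3.1 Oracle procedures

Call two models *twins* if they give the same law to $X$. No amount of data separates twins, so a valid procedure must protect against all of them.

Fix a regular model $M$. For $s\in\mathbb R^J$ with $s_i\ge-\ell_i$, define the densities $f^s_{i1}=(f_{i1}+s_if_{i0})/(1+s_i)$. For disjoint finite sets of sites $\Lambda_1,\Lambda_0$, define

$$\nu^s(\theta=1\text{ on }\Lambda_1,\ \theta=0\text{ on }\Lambda_0)=E\Big[\prod_{x\in\Lambda_1}(1+s_x)\theta_x\prod_{x\in\Lambda_0}\{1-(1+s_x)\theta_x\}\Big]. \tag{3}$$

These numbers are consistent and shift invariant, with total mass one. They define a stationary law exactly when all of them are nonnegative. Let $\mathcal I$ be the set of such $s$, and let $M^s=(\nu^s,f^s_{11},\dots,f^s_{J1})$. When $s_i>0$, the model $M^s$ has $1+s_i$ times as many signals in study $i$, and the additional ones look like nulls.

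Let $w_T=P(\theta_0=T\mid X_{\ne0})$, where $X_{\neq 0}$ omits feature $0$. In the formula below, $L_i$ stands for $L_i(X_{i0})$.

**Proposition 1.** *Let $M$ be regular.*

*(i) The twins of $M$ are exactly the models $M^s$ with $s\in\mathcal I$, and they are regular. The set $\mathcal I$ is compact. If $s\in\mathcal I$ and $-\ell_i\le s_i'\le s_i$ for all $i$, then $s'\in\mathcal I$.*

*(ii) Under $M^s$, the conditional probability of $\theta_0=S$ given $X$ is*

$$p_S^s=\frac{\prod_{i\in S}(L_i+s_i)\ \sum_{U\subseteq S^c}(-s)^Uw_{S\cup U}}{\sum_{T\subseteq[J]}w_TL^T}. \tag{4}$$

*(iii) On $\mathcal I$, $p_S^s$ is nondecreasing in $s_i$ for $i\in S$ and nonincreasing in $s_i$ for $i\notin S$.*

The oracle problem is to choose functions $\phi_S(X)\ge0$, with $\sum_{S\neq\emptyset}\phi_S\le1$, to

$$\text{maximize }\sum_SE(\phi_Sg_S)\quad\text{subject to}\quad E\{\phi_S(1-p_S^s-\alpha_S)\}\le0\ \text{ for all }S\ne\emptyset,\ s\in\mathcal I. \tag{5}$$

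Denote its value by $G^*$. The *critical level* of class $S$ is

$$\alpha_S^*=\inf_\phi\ \sup_{s\in\mathcal I}\frac{E\{\phi(1-p_S^s)\}}{E\phi},$$

where the infimum is over functions $\phi(X)\in[0,1]$ with $E\phi>0$.

**Theorem 1.** *Let $\delta$ be valid. Under any regular model,*

*(i) $\limsup_m G(\delta)/m\le G^*$; and*

*(ii) if $\alpha_S<\alpha_S^*$, then $ER_S=o(m)$.*

We call $s^*\in\mathcal I$ *least favorable* for $S$ if $p_S^{s^*}\le p_S^s$ almost surely for every $s\in\mathcal I$. The constraints for $S$ in (5) then reduce to a single one. It is the constraint of Li et al. (2024), with their index $\mathrm{LIS}^S=1-p^0_S$ replaced by $1-p_S^{s^*}$.

**Remark 1.** Under full range, Proposition 1 shows that $s=0$ is least favorable for $S=[J]$. The index for replicated signals therefore needs no correction. Only the classes that assert an absence are affected.

The next result removes the densities from the calculation of $\alpha_S^*$.

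**Proposition 2.** *Let $M$ be regular, and suppose that the probabilities $v_T=P(\theta_0=T\mid\theta_j,\,j\ne0)$ are bounded away from zero. If $s\in\mathcal I$ and $s_i=0$ for $i\in S$, then*

$$\alpha_S^*\ \ge\ 1-\operatorname{ess\,sup}\sum_{U\subseteq S^c}(-s)^U\frac{v_{S\cup U}}{v_S}. \tag{6}$$

*Equality holds if the likelihood ratios have full range and $s$ is least favorable for $S$.*

It remains to find the least favorable twin. This is the main task, because membership in $\mathcal I$ involves infinitely many sums with alternating signs.

### 3.2 Critical levels under the HMM dependence

Let the states form a Markov chain with transition matrix $\mathcal A=(a_{uu'})$. Fix a study $i$ and the class $S=[J]\setminus\{i\}$. Write a state as $(z,q)$, where $q$ is the indicator for study $i$ and $z$ collects the others.

For each pair $z,z'$, let $B^{zz'}=(b_{qq'})$ be the $2\times2$ block with entries $b_{qq'}=a_{(z,q),(z',q')}$. Let $\kappa$ be the supremum of the $\sigma>0$ for which there are positive numbers $r_z$ such that every block satisfies

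$$r_zb_{11}\le b_{01},\qquad \sigma b_{11}\le r_{z'}b_{10},\qquad \sigma(b_{01}-r_zb_{11})\le r_{z'}(b_{00}-r_zb_{10}). \tag{7}$$

For $J=2$, these are twelve inequalities in three unknowns.

Given the two neighboring states $u,u'$ and the other indicators $z$, the odds of a null in study $i$ are

$$O(u,z,u')=\frac{a_{u,(z,0)}\,a_{(z,0),u'}}{a_{u,(z,1)}\,a_{(z,1),u'}}.$$

Put $\omega=\min_{u,z,u'}O(u,z,u')$ and $\Omega=\max_{u,u'}O(u,\mathbf 1,u')$, where $\mathbf 1=(1,\dots,1)$. Let $e_i$ be the $i$th unit vector.

**Theorem 2.** *Let $M$ be a regular model whose states form a Markov chain with positive transition probabilities, and let $S=[J]\setminus\{i\}$.*

*(i) For $\sigma\ge0$, we have $\sigma e_i\in\mathcal I$ if and only if $\sigma\le\kappa$. The twin $M^{\kappa e_i}$ is an HMM with at most $3\cdot2^{J-1}$ hidden states.*

*(ii) We have $\alpha_S^*\ge\kappa/\Omega$. If the likelihood ratios have full range, then $\kappa e_i$ is least favorable for $S$ and*

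$$\alpha_S^*=\kappa/\Omega.$$

*(iii) We have $0<\kappa\le\omega$. The equality $\kappa=\omega$ holds if every block has nonnegative determinant. It also holds for $\mathcal A=I+\varepsilon Q$ and all small $\varepsilon>0$, where $Q$ is any fixed generator with positive off-diagonal entries.*

Since $\kappa>0$, every such HMM has twins with different alternatives and different class proportions. These parameters therefore cannot be estimated consistently over all stationary ergodic models. For two studies with full range, the worst twin needs only two additional hidden states, which represent nulls lying inside a run of signals.

**Remark 2.** By (4), wherever $L_i(X_{ij})>0$, the index under $M^{\kappa e_i}$ is

$$\mathrm{LIS}_j^S+\kappa\,\frac{1-\mathrm{LIS}_j^{[J]}}{L_i(X_{ij})}.$$

The same identity holds, with the same proof, when only features $1,\dots,m$ are conditioned on. It can be computed from the usual forward-backward output.

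### 3.3 Critical levels for many studies

We next allow classes that omit several studies, and dependence of unbounded range. Suppose that the conditional law of the states on any finite set of sites $\Lambda$, given the rest, is proportional to

$$\exp\Big(\sum_{x\in\Lambda}\eta_x\theta_x+\sum_{\{x,y\}\cap\Lambda\ne\emptyset}\beta_{xy}\theta_x\theta_y\Big). \tag{8}$$

Here $\eta_x\in\mathbb R$ depends only on the study. The interactions $\beta_{xy}\ge0$ are indexed by unordered pairs of distinct sites, are invariant under shifts of the features, and satisfy $\sum_y\beta_{xy}<\infty$. When only equal or adjacent features interact, this is a Cartesian HMM.

Let $\mathbb G$ be the random graph on the sites that joins $x$ and $y$ with probability $1-e^{-\beta_{xy}}$, independently over pairs. Such bonds are familiar from Fortuin and Kasteleyn (1972). Put $\omega_i=\exp(-\eta_i-\sum_y\beta_{(i,0)y})$.

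**Theorem 3.** *Let $M$ be a regular model satisfying (8), and let $S\ne\emptyset$.*

*(i) For arbitrary alternatives, $\mathcal I=\prod_{i=1}^J[-\ell_i,\omega_i]$. The corner with $s_i=-\ell_i$ for $i\in S$ and $s_i=\omega_i$ for $i\notin S$ is least favorable for $S$.*

*(ii) Delete the sites $(i,0)$, $i\in S$, from $\mathbb G$. If the likelihood ratios have full range, then*

$$\alpha_S^*=P\{\text{some site }(i,0)\text{ with }i\notin S\text{ is isolated in the remaining graph}\}. \tag{9}$$

*For other alternatives, the right side is a lower bound on $\alpha^*_S$.*

Formula (9) involves neither the densities nor the sparsity parameters $\eta_i$. For a class that omits only study $i$, it shows that $\alpha_S>\alpha_S^*$ exactly when the total interaction of $(i,0)$ with *other features* exceeds $\log(1/\alpha_S)$. Interactions between studies at the same feature contribute only when both studies are declared null.

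**Corollary 1.** *In (8), let any two studies interact at the same feature with strength $\beta\ge0$. Let adjacent features in the same study interact with strength $\log\psi\ge0$, and let all other interactions vanish. Assume full range, and put $k=J-|S|$.*

*(i) If $k=1$, then $\alpha_S^*=\psi^{-2}$.*

*(ii) Along any sequence of such models with $k\to\infty$ and*

$$(k-1)\beta+2\log\psi-\log k\to c\in\mathbb R,$$

*we have $\alpha_S^*\to1-\exp(-e^{-c})$.*

Thus, in this family, tissue-specific discovery among many tissues has the threshold that Erdős and Rényi (1959) found for the connectivity of a random graph.

### 3.4 Data-driven procedures

The procedure in Table 2 shows that Theorem 1 is sharp. It takes as input any estimates $\hat g_{S,j}\in[0,1]$ of the gains, with $\hat g_{\emptyset,j}=0$. These might be the posterior probabilities from a fitted HMM. They affect its power but not its validity.

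**Table 2:** Data-driven algorithm, for $m\ge3$.

> **Step 1.** Put $n=\lfloor(\log m)^{1/3}\rfloor$. The window $W_j$ of order $n$ lists $\lfloor2^nF_{i0}(X_{i,j+l})\rfloor$ for $i\in[J]$ and $|l|\le n$. In the sample, feature indices are taken modulo $m$. A window has $N=2^{Jn(2n+1)}$ possible values.
>
> **Step 2.** Put $\Delta_m=\{2^JN(4n+1)/m\}^{1/2}+2(2n+1)\{(\log m)/m\}^{1/2}$. Let $\mathcal C$ be the set of models under which the law of $W_0$ is within $L^1$ distance $\Delta_m$ of the empirical law of $W_1,\dots,W_m$.
>
> **Step 3.** Call a map $d$ from windows to classes *certified* if, for every nonempty $S$ in its range and every $M'\in\mathcal C$,
> $$P_{M'}\{d(W_0)=S,\ \theta_0\ne S\}-\alpha_SP_{M'}\{d(W_0)=S\}\le-\Delta_m. \tag{10}$$
> The constant map $\emptyset$ is always certified.
>
> **Step 4.** Choose a certified $d$ that maximizes $\sum_j\hat g_{d(W_j),j}$, breaking ties in a fixed order. Report $\hat\delta_j=d(W_j)$.

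**Theorem 4.** *The procedure $\hat\delta$ has the following properties.*

*(i) Under (1), for every $m\ge3$, every fixed array of states and all alternative densities,*

$$P(V_S\le\alpha_SR_S\text{ for all }S\ne\emptyset)\ge1-m^{-2}.$$

*In particular, $\hat\delta$ is valid.*

*(ii) Let $M$ be regular. Suppose that $m^{-1}\sum_jE|\hat g_{S,j}-g_{S,j}|\to0$ for every $S$, and that $\alpha_S\ne\alpha_S^*$ whenever $g_S\not\equiv0$. Then $G(\hat\delta)/m\to G^*$.*

*(iii) With $\hat g_{T,j}=I(T=S)$, we have $\liminf_m E(R_S-V_S)/m>0$ under every regular model for which $\alpha_S>\alpha_S^*$.*

The estimation condition in (ii) plays the role of the consistency assumption of Li et al. (2024). It is needed only at the model where optimality is claimed. Parts (i) and (iii) do not use it.

## 4 Numerical Examples

The following values are calculated from Theorem 2, without simulation. Throughout, $J=2$, $S=\{1\}$, and the likelihood ratios have full range.

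First, let the features be independent, with positive class probabilities $\pi_{zq}$. Every block has determinant zero, and $O(u,z,u')=\pi_{z0}/\pi_{z1}$. Hence

$$\alpha_S^*=\min\Big\{1,\frac{\pi_{00}\pi_{11}}{\pi_{10}\pi_{01}}\Big\}.$$

If the states of the two studies are independent or positively associated, a valid procedure makes $o(m)$ study-specific discoveries at every level.

Second, take the stationary version of the main design of Li et al. (2024). The null state is kept with probability $0.94$, and every other state with probability $1-h$, where $0.2\le h\le0.4$. The remaining mass is spread equally. Off-diagonal blocks have determinant zero and diagonal blocks have positive determinant, so

$$\kappa=\frac{h}{150(1-h)^2},\qquad\Omega=\frac{9(1-h)^2}{h^2}.$$

By (3), the nonnegative difference $p_S^0-p_S^{\kappa e_2}$ has mean $\kappa\pi_{11}$. Passing to any twin therefore adds at most $m\kappa\pi_{11}$ expected false discoveries in class $S$, whatever the procedure. Table 3 shows that this number is small. With the same class frequencies and independent features, the critical level would be one.

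**Table 3:** The design of Li et al. (2024), with $m=10000$.

| $h$ | $\kappa$ | $\alpha_S^*$ | Expected size of class $S$ | $m\kappa\pi_{11}$ |
|---|---|---|---|---|
| 0.2 | 1/480 | $1.4\times10^{-5}$ | 1579 | 3.3 |
| 0.3 | 1/245 | $8.3\times10^{-5}$ | 1250 | 5.1 |
| 0.4 | 1/135 | $3.7\times10^{-4}$ | 1034 | 7.7 |

Third, let all four states be kept with probability $1-h$, where $0<h<3/4$, with the remaining mass again spread equally. Then $\alpha_S^*=[h/\{3(1-h)\}]^4$, which crosses $0.05$ at $h\approx0.587$. For larger $h$, the transition matrix still has full rank, so the model is identifiable among four-state HMMs. Nevertheless, a valid procedure at level $0.05$ makes only $o(m)$ study-specific discoveries.

Finally, let the two studies follow independent two-state chains with positive transitions. Let the second have transition matrix $(b_{qq'})$ and odds ratio $\psi=b_{00}b_{11}/(b_{01}b_{10})$. Then

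$$\alpha_S^*=\begin{cases}\psi^{-2},&\psi\ge1,\\ (1-\sqrt{1-\psi})^2,&\psi<1.\end{cases} \tag{11}$$

For $\psi<1$ we have $\kappa<\omega$, so the inequalities (7) cannot in general be replaced by the smallest conditional odds.

## 5 Discussion

For study-specific classes, dependence can decide whether a positive fraction of features may be discovered at all. Theorems 2 and 3 give the exact amount required in two families of models with full range. When clustering is as strong as in the design of Li et al. (2024), the correction to their index is small on average. When it is weak, their oracle rule depends essentially on the Markov assumption.

The results have several limitations. They rely on (1), so they do not cover correlated noise or effect-size distributions that vary with the neighboring states. The alternatives are unrestricted, and a trusted lower bound on effect sizes could exclude the least favorable twins. Without full range, as with symmetric normal mixtures, the explicit critical levels are proved only as lower bounds. Classes that omit several studies are solved only under (8). The boundary $\alpha_S=\alpha_S^*$ and total mFDR control are not treated.

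The algorithm in Table 2 is not computationally practical, and no rate is claimed for it. The correction in Remark 2 is easy to compute, but it protects only against twins of the specified HMM. A practical procedure with the guarantees of Theorem 4 remains to be found.

## Supplementary Materials

### S.1 Proof of Proposition 1

Regularity gives $\ell_i<1$, so $t_i=1+s_i$ is positive. Put $\mu(\Gamma)=P(\theta=1\text{ on }\Gamma)$ and $\mu_i=P(\theta_{i0}=1)$. Relative to the product of the null densities, the observations on a finite set of sites $\Lambda$ have density

$$\int\prod_{x\in\Lambda}\big[1+\theta_x\{L_x(X_x)-1\}\big]\,d\nu(\theta)=\sum_{\Gamma\subseteq\Lambda}\mu(\Gamma)\prod_{x\in\Gamma}\{L_x(X_x)-1\}. \tag{S1}$$

(i) Passing to $M^s$ multiplies $\mu(\Gamma)$ by $\prod_{x\in\Gamma}t_x$ and divides each $L_x-1$ by $t_x$. Hence $M^s$ is a twin.

Conversely, let $M'$ be a twin. The one-site densities give $\mu_i'(L_i'-1)=\mu_i(L_i-1)\not\equiv0$. Thus $L_i'-1=(L_i-1)/t_i$, where $t_i=\mu_i'/\mu_i>0$. Nonnegativity of $L_i'$ gives $s_i=t_i-1\ge-\ell_i$. The functions $1$ and $L_i-1$ are linearly independent, and so are their products in (S1). Therefore $\mu'(\Gamma)=\mu(\Gamma)\prod_{x\in\Gamma}t_x$ for every $\Gamma$. Inclusion-exclusion gives $\nu'=\nu^s$.

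Under $M$, the array $X$ is a coordinatewise function of an ergodic sequence and an independent i.i.d. sequence, so it is ergodic. Suppose $\nu'$ were a proper mixture of two different stationary laws. By the linear independence just used, these would give two different stationary laws for $X$, contradicting its ergodicity. Hence $M'$ is regular.

The set $\mathcal I$ is closed, and it is bounded because $t_i\mu_i\le1$. If $s'\le s$, then $\nu^{s'}$ is obtained from $\nu^s$ by retaining each signal of study $i$ independently with probability $(1+s'_i)/(1+s_i)$. It is therefore a probability law.

(ii) Take $\Lambda$ to contain no site of feature $0$, and insert the factor $\prod_{i\in T}\theta_{i0}$ into the integral in (S1). The same cancellation gives

$$P_{M^s}(\theta_0\supseteq T,\ C)=t^TP_M(\theta_0\supseteq T,\ C)$$

for events $C$ determined by the observations on $\Lambda$. The identity extends to all events determined by $X_{\ne0}$. By inclusion-exclusion,

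$$P_{M^s}(\theta_0=S\mid X_{\ne0})=t^SH_S(s),\qquad H_S(s)=\sum_{U\subseteq S^c}(-s)^Uw_{S\cup U}. \tag{S2}$$

Given $X_{\ne0}$, the observations at feature $0$ have density $Z=\sum_Tw_TL^T$ relative to the null, and this density is common to all twins. The likelihood ratio of study $i$ under $M^s$ is $(L_i+s_i)/t_i$. Bayes' formula gives (4).

(iii) On $\mathcal I$, we have $L_i+s_i\ge0$, and (S2) gives $H_T(s)\ge0$ for every $T$. For $i\in S$, the function $H_S$ does not involve $s_i$. For $i\notin S$, it is affine in $s_i$ with slope $-H_{S\cup\{i\}}(s)\le0$. ∎

### S.2 Proof of Theorem 1

Let $\tau$ be the shift, so that $g_{S,j}=g_S\circ\tau^j$. Define

$$\phi_S^m=m^{-1}\sum_{j=1}^mP(\delta_j=S\mid X)\circ\tau^{-j}.$$

All twins give $X$ the same stationary law. Hence $G(\delta)/m=\sum_SE(\phi_S^mg_S)$, and

$$m^{-1}E_{M^s}(V_S-\alpha_SR_S)=E\{\phi_S^m(1-p_S^s-\alpha_S)\}\qquad(s\in\mathcal I).$$

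Take a subsequence along which $G(\delta)/m$ tends to its upper limit and each $\phi_S^m$ converges weakly in $L^2$. The limits are nonnegative and sum to at most one. Applying (2) at each twin shows that they are feasible for (5). This proves (i).

For (ii), take $g_T=I(T=S)$. A feasible $\phi_S$ with $E\phi_S>0$ would imply $\alpha_S^*\le\alpha_S$. Hence $G^*=0$. ∎

### S.3 Proof of Proposition 2

Let $\rho$ be the essential supremum in (6). By (1), $w_T=E(v_T\mid X_{\ne0})$. Thus $w_S$ is bounded away from zero, and $0\le H_S(s)\le\rho w_S$. Since $s_i=0$ on $S$,

$$p_S^s=L^SH_S(s)/Z\le\rho L^Sw_S/Z\le\rho.$$

This proves (6).

Now assume full range and let $s$ be least favorable. Then $\alpha_S^*=1-\bar p$, where $\bar p=\operatorname{ess\,sup}p_S^s$. It remains to show $\rho\le\bar p$.

For $n\ge1$, put $C_{i1}=\{L_i>n\}$ and $C_{i0}=\{L_i<1/n\}$. For $q=0,1$,

$$F_{iq}(C_{iq})>0,\qquad F_{i,1-q}(C_{iq})\le F_{iq}(C_{iq})/n. \tag{S3}$$

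Consider the event that $X_{i0}\in C_{i1}$ for $i\in S$ and $X_{i0}\in C_{i0}$ for $i\notin S$. It has positive conditional probability given $X_{\ne0}$, and on it $Z\le L^S(w_S+1/n)$. Hence $H_S(s)\le\bar p(w_S+1/n)$ almost surely. Letting $n\to\infty$ gives

$$E(Y\mid X_{\ne0})\le0,\qquad Y=\sum_{U\subseteq S^c}(-s)^Uv_{S\cup U}-\bar p\,v_S.$$

Fix a finite set $\Lambda$ of sites outside feature $0$ and a pattern $\xi\in\{0,1\}^\Lambda$. Integrating over $\{X_x\in C_{x,\xi_x}\text{ for all }x\in\Lambda\}$ gives

$$E\Big[Y\prod_{x\in\Lambda}\frac{F_{x,\theta_x}(C_{x,\xi_x})}{F_{x,\xi_x}(C_{x,\xi_x})}\Big]\le0.$$

By (S3), the product tends boundedly to $I(\theta=\xi\text{ on }\Lambda)$. Thus the conditional mean of $Y$ given the states on $\Lambda$ is nonpositive. Since $Y$ is a function of the states outside feature $0$, martingale convergence gives $Y\le0$. Hence $\rho\le\bar p$. ∎

### S.4 Proof of Theorem 2

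We show that, for $\sigma>0$, the system (7) has a positive solution if and only if $\sigma e_i\in\mathcal I$. Necessity uses an invariant cone, in the spirit of Heller (1965). Sufficiency splits transition rows, in the spirit of Nummelin (1978).

*Necessity.* Suppose $\sigma e_i\in\mathcal I$, and put $D=\operatorname{diag}(1,-\sigma)$. Let $\mathcal V_z$ be the set of row vectors

$$c=(c_0,c_1)=(0,1)\,B^{z_0z_1}D\cdots B^{z_{n-1}z_n}D,\qquad n\ge0,\ z_n=z.$$

By (3), the consecutive states $(z_0,1),(z_1,0),\dots,(z_n,0),(z',1)$ have mass $(1+\sigma)^2\pi_{(z_0,1)}\,cB^{zz'}(0,1)^\top$ under the twin. Here $\pi$ is the stationary distribution of $\mathcal A$. Consequently, for every $c\in\mathcal V_z$ and every block $B^{zz'}$,

$$c_0b_{01}+c_1b_{11}\ge0,\qquad cB^{zz'}D\in\mathcal V_{z'}. \tag{S4}$$

The second coordinate of $cB^{zz'}D$ is $-\sigma(c_0b_{01}+c_1b_{11})\le0$. Thus every vector with $n\ge1$ has $c_1\le0$. By (S4), such a vector is either zero or a positive multiple of $(1,-r)$, where $0\le r\le b_{01}/b_{11}$ for every block $B^{zz'}$.

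Let $r_z$ be the supremum of the values $r$ arising in $\mathcal V_z$. It is positive, as the vectors with $n=1$ show, and it satisfies the first inequality in (7). Every $c\in\mathcal V_{z'}$ satisfies $-c_1\le r_{z'}c_0$. Applying this to $(0,1)B^{zz'}D$ gives the second inequality. Applying it to $(1,-r)B^{zz'}D$, and letting $r$ tend to $r_z$ through the values that arise, gives the third.

*Sufficiency.* Suppose (7) holds. Its first and third inequalities imply

$$a_{(z,0),u'}\ge r_za_{(z,1),u'}\quad\text{for all }z,u'. \tag{S5}$$

Summing over $u'$ gives $r_z\le1$. Let $K_{z1}$ be row $(z,1)$ of $\mathcal A$. By (S5), row $(z,0)$ equals $r_zK_{z1}+(1-r_z)K_{z0}$ for a probability vector $K_{z0}$. If $r_z=1$, take $K_{z0}=K_{z1}$. The last two inequalities in (7) give

$$\sigma K_{z\zeta}(z',1)\le r_{z'}K_{z\zeta}(z',0)\quad\text{for all }z,z'\text{ and }\zeta\in\{0,1\}. \tag{S6}$$

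Construct a chain $(z_j,q_j,\zeta_j)$ as follows. Draw $(z_j,q_j)$ from $K_{z_{j-1}\zeta_{j-1}}$. Set $\zeta_j=1$ if $q_j=1$, and otherwise draw $\zeta_j$ from the Bernoulli distribution with mean $r_{z_j}$. Summing out the $\zeta_j$ shows that $(z_j,q_j)$ is a Markov chain with matrix $\mathcal A$. Starting $(z,q)$ from $\pi$ makes the enlarged chain stationary.

The probability of a path is a product of factors, each involving only one $q_j$. Given the sequence $(z_j,\zeta_j)_j$, the $q_j$ are therefore independent Bernoulli variables. Their means are

$$\gamma_j=\zeta_j\,\frac{K(z_j,1)}{K(z_j,1)+r_{z_j}K(z_j,0)},\qquad K=K_{z_{j-1}\zeta_{j-1}}.$$

By (S6), $(1+\sigma)\gamma_j\le1$. Replace the $q_j$ by conditionally independent Bernoulli variables $q_j'$ with means $(1+\sigma)\gamma_j$. Each factor in (3) is affine in its state, so $(z_j,q_j')_j$ has law $\nu^{\sigma e_i}$. Moreover, $(z_j,q'_j,\zeta_j)$ is a Markov chain with $q_j'\le\zeta_j$, and so has at most $3\cdot2^{J-1}$ states.

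Part (i) now follows from Proposition 1(i).

(ii) We have $v_T\ge(\min a_{uu'})^2$ and $v_{[J]}/v_S=1/O(\theta_{-1},\mathbf 1,\theta_1)$. Every pair $(\theta_{-1},\theta_1)$ has positive probability. At $s=\kappa e_i$, the right side of (6) is therefore $\kappa/\Omega$.

Under full range, every $s\in\mathcal I$ is nonnegative. Proposition 1(i) gives $s_ie_i\in\mathcal I$, so $s_i\le\kappa$. Proposition 1(iii) then gives $p_S^s\ge p_S^{s_ie_i}\ge p_S^{\kappa e_i}$. Hence $\kappa e_i$ is least favorable, and equality holds in (6).

(iii) Taking all $r_z$ small, and then $\sigma$ small, solves (7). Thus $\kappa>0$. Every row of $\mathcal A$ is a mixture of the vectors $K_{z\zeta}$, so (S6) gives $\sigma a_{u,(z,1)}\le r_za_{u,(z,0)}$. Together with (S5), this yields $\sigma\le O(u,z,u')$. Thus $\kappa\le\omega$.

For equality, take $\sigma=\omega$ and $r_z=\min_{u'}a_{(z,0),u'}/a_{(z,1),u'}$. The first two inequalities in (7) hold by definition. For a block with nonnegative determinant,

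$$\omega(b_{01}-r_zb_{11})\le r_{z'}\frac{b_{10}}{b_{11}}(b_{01}-r_zb_{11})\le r_{z'}(b_{00}-r_zb_{10}),$$

which is the third.

If $\mathcal A=I+\varepsilon Q$, then $r_z\asymp\varepsilon$ and $\omega\asymp\varepsilon^2$. Diagonal blocks have positive determinant for small $\varepsilon$. For the other blocks, the left side of the third inequality is $O(\varepsilon^3)$, while the right side is positive and of order $\varepsilon^2$. ∎

*Proof of (11).* All blocks are proportional to $(b_{qq'})$, so the numbers $r_z$ constructed in the necessity argument have a common value $r$. Put $o=b_{01}b_{10}/b_{11}^2$, $r=\bar r\,b_{01}/b_{11}$ and $\sigma=\bar\sigma o$. Then (7) becomes

$$\bar r\le1,\qquad\bar\sigma\le\bar r,\qquad\bar\sigma(1-\bar r)\le\bar r(\psi-\bar r).$$

For $\psi\ge1$, the largest $\bar\sigma$ is $1$. For $\psi<1$, the function $\bar r(\psi-\bar r)/(1-\bar r)$ is maximized at $\bar r=1-\sqrt{1-\psi}$, where it equals $\bar r^2\le\bar r$. The odds $O$ take the values $o$, $\psi o$ and $\psi^2o$, which gives (11). For $\psi<1$, the inequality $1-\sqrt{1-\psi}<\psi$ gives $\kappa<\omega$. ∎

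### S.5 Proofs of Theorem 3 and Corollary 1

Fix a finite set of sites $\Lambda$ and the states outside it. Let $\Gamma=\Lambda\cup\{y\notin\Lambda:\theta_y=0\}$. For $U\subseteq\Lambda$, let $P_U$ be the conditional probability that the signals in $\Lambda$ are exactly $U$. By (8) and the definition of $\omega_x$,

$$\frac{P_U}{P_\emptyset}\prod_{x\in U}\omega_x=\exp\Big(-\sum_{x\in U}\sum_{y\in\Gamma\setminus\{x\}}\beta_{xy}+\sum_{\{x,y\}\subseteq U}\beta_{xy}\Big).$$

The double sum counts pairs inside $U$ twice. The exponent is therefore minus the sum of $\beta_{xy}$ over all pairs in $\Gamma$ that meet $U$. Hence the right side is the probability that no site of $U$ has a $\mathbb G$-neighbor in $\Gamma$. By inclusion-exclusion,

$$\sum_{U\subseteq\Lambda}\frac{P_U}{P_\emptyset}\prod_{x\in U}(-\omega_x)=P_{\mathbb G}\{\text{every site of }\Lambda\text{ has a neighbor in }\Gamma\}\ \ge0. \tag{S7}$$

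(i) In (3), take $s=(\omega_1,\dots,\omega_J)$ and condition on the states outside $\Lambda_0$. The product over $\Lambda_1$ is nonnegative. The conditional mean of the product over $\Lambda_0$ is $P_\emptyset$ times (S7), with $\Lambda=\Lambda_0$. Thus $s\in\mathcal I$, and Proposition 1(i) shows that the whole box lies in $\mathcal I$.

Conversely, let $s\in\mathcal I$ and $x=(i,0)$. Nonnegativity of (3) with $\Lambda_0=\{x\}$ gives

$$s_i\le\frac{P(\theta_x=0,\ \theta=1\text{ on }\Lambda_1)}{P(\theta_x=1,\ \theta=1\text{ on }\Lambda_1)}\le\exp\Big(-\eta_i-\sum_{y\in\Lambda_1}\beta_{xy}\Big).$$

Letting $\Lambda_1$ increase to all other sites gives $s_i\le\omega_i$. The statement about the corner follows from Proposition 1(iii).

(ii) Summability makes the $v_T$ bounded away from zero. Apply Proposition 2 with $s_i=0$ on $S$ and $s_i=\omega_i$ elsewhere. This point is least favorable under full range. The sum in (6) is (S7) with $\Lambda=S^c\times\{0\}$ and with signals on $S\times\{0\}$.

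Since $\Gamma$ avoids $S\times\{0\}$, the sum is at most the probability $\Pi$ that every site of $\Lambda$ has a neighbor outside $S\times\{0\}$. With positive probability, all states with $0<|j|\le n$ are zero. On that event the sum is at least

$$\Pi-\sum_{x\in\Lambda}\ \sum_{y=(i',j):\,|j|>n}\beta_{xy},$$

which tends to $\Pi$ as $n\to\infty$. The essential supremum is therefore $\Pi$, and $1-\Pi$ is the right side of (9). ∎

For Corollary 1, put $\lambda=k\psi^{-2}e^{-(k-1)\beta}$. Any given $r$ of the $k$ sites are all isolated with probability $(\lambda/k)^re^{\beta r(r-1)/2}$. Taking $k=r=1$ proves (i).

In (ii), $\lambda\to e^{-c}$. Since $\psi\ge1$, we also have $0\le\beta\le\log(k/\lambda)/(k-1)\to0$. The $r$th factorial moment of the number of isolated sites therefore tends to $e^{-rc}$. That number converges in law to a Poisson variable with mean $e^{-c}$, and (9) gives the result. ∎

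### S.6 Proof of Theorem 4

(i) Fix the states. Let $M^\circ$ have the true alternatives, and let its states be the periodic extension of the given array, shifted uniformly at random. Let $P^\circ$ be the law of $(\theta_0,W_0)$ under $M^\circ$, and let $\hat P$ be the empirical law of the pairs $(\theta_j,W_j)$. Since $2n+1\le m$, we have $E\hat P=P^\circ$.

Each window overlaps at most $4n+1$ windows, counting itself. Each of the $2^JN$ entries of $\hat P$ therefore has variance at most $(4n+1)/m$ times its mean. By the Cauchy–Schwarz inequality,

$$E\|\hat P-P^\circ\|_1\le\{2^JN(4n+1)/m\}^{1/2}.$$

We use the inequality of McDiarmid (1989). If a function of $m$ independent variables changes by at most $c$ when one variable changes, it exceeds its mean by $u$ with probability at most $\exp\{-2u^2/(mc^2)\}$. Here $c=2(2n+1)/m$, so $\|\hat P-P^\circ\|_1\le\Delta_m$ with probability at least $1-m^{-2}$.

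On this event, $M^\circ\in\mathcal C$. For every map $d$, the quantity $(V_S-\alpha_SR_S)/m$ is the $\hat P$-integral of a function bounded by one in absolute value. Its $P^\circ$-integral is the left side of (10) at $M^\circ$. Hence $V_S\le\alpha_SR_S$ for all $S$ and all certified $d$ simultaneously. Averaging over the states gives $E(V_S-\alpha_SR_S)\le1/m$ under every model.

(ii) The upper bound is Theorem 1. For the lower bound, we construct a nearly optimal fixed map and show that it is eventually certified. Note that $n\to\infty$ and $N=m^{o(1)}$, so $\Delta_m\to0$.

*Step 1: a fixed map with strict inequalities.* Fix $\epsilon\in(0,1)$, and take $\phi$ feasible for (5) with value at least $G^*-\epsilon$. Let $\mathcal K=\{S:\alpha_S>\alpha_S^*\}$. For $S\notin\mathcal K$, either $g_S\equiv0$ or $E\phi_S=0$, so we may set $\phi_S=0$.

For $S\in\mathcal K$, choose $\chi_S(X)\in[0,1]$ with $\sup_sE\{\chi_S(1-p_S^s-\alpha_S)\}<0$. Replace $\phi_S$ by $(1-\epsilon)\phi_S+\epsilon2^{-J}\chi_S$. The value is now at least $G^*-2\epsilon$, and the constraints for $S\in\mathcal K$ hold with a margin that is uniform in $s$.

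Next we remove the randomization, using a theorem of Dvoretzky et al. (1951). Given finitely many finite nonatomic measures and finitely many nonnegative functions summing to one, there is a measurable partition whose indicators have the same integrals as those functions under each measure. By (4), the functions $p_S^s$, $s\in\mathcal I$, span a finite-dimensional space, and the law of $X$ is nonatomic. We may therefore replace $\phi$ by a deterministic rule with the same value and the same constraint integrals.

The windows of increasing order generate the $\sigma$-field of $X$. The rule thus agrees, outside an event of arbitrarily small probability, with a map $d^0$ of a window of fixed order that takes values in $\mathcal K\cup\{\emptyset\}$. All the integrands are bounded by one in absolute value. We may therefore choose $d^0$ to have value at least $G^*-3\epsilon$, and to make the left side of (10) negative for every $S\in\mathcal K$ and every twin.

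*Step 2: almost surely, $d^0$ is certified for all large $m$.* By the ergodic theorem, the empirical laws of the windows of every fixed order converge almost surely to their laws under $M$. Work on this event. Suppose that (10) fails for $d^0$ along a subsequence, for one $S\in\mathcal K$ and models $M_m\in\mathcal C$.

A window of lower order is a function of one of higher order. At every fixed order, the window law under $M_m$ therefore tends to that under $M$. Pass to a further subsequence along which the state laws converge weakly to a stationary law $\nu'$. Let $\mu_{i,m}$ and $\mu_i'$ be the signal probabilities under $M_m$ and $\nu'$, and let $F_{i1,m}$ be the alternatives of $M_m$. For every quantization interval $B$,

$$\mu_{i,m}\{F_{i1,m}(B)-F_{i0}(B)\}\to\mu_i\{F_{i1}(B)-F_{i0}(B)\}.$$

The limit is nonzero for some $B$, so $\mu_i'>0$. Hence $F_{i1,m}(B)\to\int_Bf'_{i1}$, where

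$$f'_{i1}=f_{i0}+(\mu_i/\mu_i')(f_{i1}-f_{i0}).$$

This function integrates to one and has nonnegative integral over every quantization interval, so it is a density. Put $M'=(\nu',f'_{11},\dots,f'_{J1})$.

At each fixed order, the law of $(\theta_0,W_0)$ under $M_m$ is a polynomial in finitely many convergent quantities. It therefore tends to the law under $M'$. It follows that $M'$ is a twin of $M$, and that the left side of (10) is nonnegative at $M'$. This contradicts Step 1.

*Step 3: power.* With probability tending to one, $d^0$ is available in Step 4 of the algorithm. The estimated gain of $\hat\delta$ is then at least that of $d^0$. By the assumption on $\hat g$, replacing estimated gains by true gains changes either expectation by $o(m)$. The cyclic convention affects only boundedly many decisions of $d^0$. Hence $\liminf_m G(\hat\delta)/m\ge G^*-3\epsilon$, and $\epsilon$ is arbitrary.

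(iii) Here $\hat g=g$, and the function $\chi_S$ from Step 1 shows that $G^*>0$. Part (ii) gives $ER_S/m\to G^*$. Part (i) gives $E(R_S-V_S)\ge(1-\alpha_S)ER_S-1/m$. ∎
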